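\documentclass[a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cfix}{c_{\mathrm{fix}}}
\newcommand{\dfix}{d_{\mathrm{fix}}}
\newcommand{\fmin}{f^{\min}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\LPAL}{\textup{(LPAL)}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTs}{\mathrm{OPT}_{\mathrm{skip}}}
\newcommand{\cT}{\mathcal{T}}

\title{Line Planning on All Lines: A Constant-Factor Approximation\\ with Skipped Stops and Enlarged Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
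In line planning on all lines, any simple path of a public transport network may be operated, and lower and upper frequency bounds on the edges have to be met at minimum cost. Unless $P=NP$, there is no constant-factor approximation, even without upper bounds. We show that two relaxations remove this barrier on every network, for arbitrary costs per line, per trip and per edge. First, a line may follow a walk that uses each edge at most twice, and may pass up to three consecutive stations without stopping. It still stops at most once per station, and it serves an edge only between consecutive stops at its two ends. Second, the upper bounds may be exceeded by a constant factor. With these relaxations we compute, in polynomial time, a line concept whose cost is within a constant factor of the optimum. Neither relaxation suffices alone unless $P=NP$. For the unrelaxed problem without upper bounds, we obtain constant-factor approximations on complete networks with the triangle inequality and on rectangular grids with uniform edge costs. The constants are absolute but large.
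\end{abstract}

\section{Introduction}\label{sec:intro}
A public transport operator has to decide which \emph{lines} to run and at which \emph{frequencies}. Most optimization models select the lines from a pool prepared in advance, so their guarantees hold only relative to that pool. Heinrich, Schiewe and Seebach~\cite{HSS22} study the \emph{line planning on all lines problem} \LPAL{}, in which every simple path is a candidate. They prove that it is NP-hard to approximate within $n^{1-\epsilon}$, and within any constant even if there are no upper frequency bounds. With a fixed cost per line it is already NP-hard on paths and stars. They ask which restrictions make a constant-factor approximation possible.

We give two answers. The first keeps the network and all data arbitrary, but lets the operator skip a few stops and use a constant multiple of the edge capacities. The second concerns \LPAL{} itself: without upper bounds, the triangle inequality is enough, just as for the traveling salesman problem.

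\medskip\noindent\textbf{Literature review.}
Cost-oriented line planning goes back to~\cite{CDZ98}; see~\cite{Sch12,SS24} for surveys. Pools can be optimized separately~\cite{GHS17} or generated while solving a linear program~\cite{BGP07}. Express lines and stop skipping are established modeling features~\cite{SS24,TTBP11}. For \LPAL{}, exact algorithms are known for stars and trees without a fixed cost per line, in pseudo-polynomial time for general trees~\cite{HSS22}. There is also a fixed-parameter algorithm for the combined parameter treewidth, maximum degree and maximum frequency~\cite{HSS23}. We know of no published constant-factor guarantee for any of the settings treated here.

The closest approximation results come from network design and vehicle routing. Multicast trees with several service rates admit a constant factor~\cite{CNS04}, but there one builds a single rooted tree and pays nothing per line. In the many-visits multiple traveling salesman problem~\cite{BMV22}, repeated visits by the same tour all count, whereas a line serves an edge at most once per trip. Our proof uses Jain's rounding theorem~\cite{Jain01} and the arborescence packing theorem of Bang-Jensen, Frank and Jackson~\cite{BFJ95}, in the form used for vehicle routing by Post and Swamy~\cite{PS15}. We also adapt Sekanina's ordering of a tree~\cite{Sek60}, the separation of large and small columns in capacitated covering~\cite{CGK10}, greedy clustering from facility location~\cite{STA97}, and the rounding argument of~\cite{KLR87}.

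\medskip\noindent\textbf{Our contribution.}
Our main result is Theorem~\ref{thm:main}. For every instance, with frequencies encoded in binary, we compute lines that skip at most three stations in a row, satisfy all lower bounds, exceed the upper bounds by at most a constant factor, and cost at most a constant times the optimum. These lines may turn back. The guarantee even holds against the optimum over lines with unlimited skipping. The main new ingredient is Lemma~\ref{lem:interval}, which rounds all frequency scales together without paying the fixed cost of a line once per scale.

Both relaxations are needed unless $P=NP$. Enlarged capacities alone do not help, since the hardness in~\cite{HSS22} holds without upper bounds. Skipping alone does not help either, by Theorem~\ref{thm:hard}. Moreover, when comparing with unlimited skipping, the number three cannot be lowered (Theorem~\ref{thm:two}).

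Without upper bounds, we deduce constant-factor approximations for \LPAL{} with ordinary lines on metric networks, on networks with short express edges, and on uniform grids (Theorem~\ref{thm:ordinary}). On metric networks, selecting lines from a given pool contains Set Cover. Admitting all lines thus makes the problem strictly easier to approximate there, unless $P=NP$. Table~\ref{tab:results} collects the results.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hard} contains the lower bounds and Section~\ref{sec:main} the algorithm. In Section~\ref{sec:ordinary} we return to ordinary lines.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
networks & lines in the output & upper bounds & approximation factor\\
\midrule
all & ordinary & none & no constant$^*$ (see \cite{HSS22})\\
maximum degree 3 & unlimited skipping & scaled by $\beta<2$ & not $n^{1-\epsilon}$\,$^*$ (Theorem~\ref{thm:hard})\\
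trees & 2-skip & none & no constant against $\OPTs$ (Theorem~\ref{thm:two})\\
\addlinespace
all & 3-skip & scaled by a constant & constant against $\OPTs$ (Theorem~\ref{thm:main})\\
metric, uniform grids & ordinary & none & constant (Theorem~\ref{thm:ordinary})\\
\bottomrule
\end{tabular}
\caption{Approximability of line planning on all lines. Factors refer to the optimum of \LPAL{} unless the optimum $\OPTs$ with unlimited skipping is named. Starred entries assume $P\ne NP$.}\label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graph theory.}
Networks are finite simple graphs $G=(V,E)$ with $n=|V|$. A tree may consist of a single vertex. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(A)=\sum_{e\in A}x_e$. In a graph with a root $r$ and edge weights $x\ge0$, let
\[\lambda_x(v)=\min\{x(\delta(S)) : v\in S,\ r\notin S\}\qquad(v\neq r).\]
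We use two known results. In both, numbers are encoded in binary.

\begin{theorem}[Jain~\cite{Jain01}]\label{thm:jain}
Given nonnegative edge costs and a rational vector $x\ge0$, one can compute in polynomial time an integer vector $0\le y\le\lceil x\rceil$ that costs at most twice as much as $x$ and satisfies $\lambda_y(v)\ge\lfloor\lambda_x(v)\rfloor$ for all $v\neq r$.
\end{theorem}

To obtain this form, keep $\lfloor x\rfloor$ and apply Jain's theorem to the residual cut requirement, which is weakly supermodular, with one copy of each edge on which $x$ is fractional.

\begin{theorem}[\cite{BFJ95,PS15}]\label{thm:bfj}
Let $y\ge0$ be an integer vector, and replace every edge $e$ by two opposite arcs of capacity $y_e$. One can compute in polynomial time out-arborescences rooted at $r$, not necessarily spanning, with integer multiplicities, such that the capacities are respected and every $v\neq r$ lies in at least $\lambda_y(v)$ of the arborescences.
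\end{theorem}

\noindent\textbf{Line planning.}
We use the notation of~\cite{HSS22}. An instance $(G,\dfix,\cfix,c,\fmin,\fmax)$ consists of a network $G$, whose vertices are \emph{stations}, a cost $\dfix$ per line, a cost $\cfix$ per trip, edge costs $c_e$, and integer bounds $0\le\fmin_e\le\fmax_e$. Costs are nonnegative rationals, and $\fmax_e=\infty$ is allowed.

A \emph{skip-stop line} $\ell$ is a walk $(v_0,\dots,v_p)$ in $G$ together with positions $0=i_0<\dots<i_q=p$ such that the \emph{stops} $v_{i_0},\dots,v_{i_q}$ are pairwise distinct. If $i_{j+1}=i_j+1$, then $\ell$ \emph{serves} the edge $\{v_{i_j},v_{i_{j+1}}\}$. In particular, a line serves at most two edges at each station. We call $\ell$ an \emph{$s$-skip line} if $i_{j+1}-i_j\le s+1$ for all $j$. The $0$-skip lines are the simple paths, and we call them \emph{ordinary}.

A \emph{line concept} is a finite family of skip-stop lines $\ell$ with positive integer frequencies $f_\ell$. If $\ell$ traverses the edge $e$ exactly $\tau_{\ell,e}$ times, then the cost of the concept is
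\[\sum_\ell\Bigl(\dfix+f_\ell\Bigl(\cfix+\sum_{e\in E}\tau_{\ell,e}\,c_e\Bigr)\Bigr).\]
Equal lines can be merged without increasing the cost.

\begin{definition}
For $\beta\ge1$, a line concept is \emph{$\beta$-feasible} if every edge $e$ satisfies
\[\sum_{\ell\text{ serves }e}f_\ell\ \ge\ \fmin_e\qquad\text{and}\qquad\sum_\ell\tau_{\ell,e}\,f_\ell\ \le\ \beta\,\fmax_e.\]
The second sum is the \emph{traffic} on $e$. The problem \LPAL{} asks for a cheapest $1$-feasible concept of ordinary lines, whose cost we denote by $\OPT$. The infimum of the cost over all $1$-feasible concepts of skip-stop lines is $\OPTs$.
\end{definition}

Every traversal is paid for and uses capacity, but only service counts towards the lower bounds. Clearly $\OPTs\le\OPT$.

\section{Hardness of approximation}\label{sec:hard}
We first show that skipping is of no use if capacities are tight. The proof adapts the chain of copies in~\cite{HSS22} to lines that are walks.

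\begin{theorem}\label{thm:hard}
Let $0<\epsilon<1$ and $1\le\beta<2$. Unless $P=NP$, no polynomial-time algorithm computes a $\beta$-feasible concept of skip-stop lines of cost at most $n^{1-\epsilon}\cdot\OPT$, even if $G$ has maximum degree three, $\dfix=0$, $c\equiv0$ and $\fmax\equiv1$.
\end{theorem}
\begin{proof}
Deciding whether a digraph $D$ with in- and out-degrees at most two has a Hamiltonian cycle is NP-complete~\cite{Ple79}. Fix a vertex $a$ of $D$. Let $J$ have vertices $v^-,v^+$ for each vertex $v$ of $D$, an edge $\{u^+,v^-\}$ for each arc $(u,v)$, and a \emph{required} edge $\{v^-,v^+\}$ for each $v\neq a$. A simple $a^+$-$a^-$-path containing all required edges alternates between arc edges and required edges. It therefore exists if and only if $D$ is Hamiltonian.

Take $q=\lfloor(2|V(J)|)^{1/\epsilon}\rfloor+1$ copies of $J$, and link $a^-$ in each copy to $a^+$ in the next by an edge. Put $\fmin=1$ on required edges, $\fmin=0$ elsewhere, and $\cfix=1$. The maximum degree is at most three, and $q/2>n^{1-\epsilon}$. If $D$ is Hamiltonian, then $\OPT=1$.

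In a $\beta$-feasible concept each edge is traversed at most once in total. Suppose that some copy contains no end of a line. Each passage through this copy uses both links, so there is exactly one passage, and it contains all required edges of the copy. Each visit to a station uses two of its at most three edges. Hence the passage is a simple path, and $D$ is Hamiltonian. If $D$ is not Hamiltonian, the cost is therefore at least $q/2>n^{1-\epsilon}$.
\end{proof}

The next statement needs no complexity assumption.

\begin{theorem}\label{thm:two}
For every $N\ge1$ there is an instance on a tree with $\fmax\equiv\infty$ and $\OPTs=1$ in which every feasible concept of $2$-skip lines costs more than $N$.
\end{theorem}
\begin{proof}
Let $T_0$ be a single vertex. The tree $T_h$ has a root $g$ and $4N+1$ branches. Each branch is attached by a path $(g,u,v,z)$, where $z$ is the root of a new copy of $T_{h-1}$ and $\fmin_{\{u,v\}}=1$. All other lower bounds are zero. Take $G=T_{N+1}$, $\cfix=1$, $\dfix=0$ and $c\equiv0$. The required edges form a matching, so one skip-stop line serves them all.

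Suppose that at most $N$ lines, all of them $2$-skip lines, are feasible. Consider a copy of $T_h$ with $h\ge1$ and root $g$. At most $2N$ of its branches contain an end of a line. For at most $2N$ branches, $g$ and $z$ are consecutive stops of some line. Choose a branch of neither kind, let $Z$ be its copy of $T_{h-1}$, and let $\ell$ serve its edge $\{u,v\}$.

If $\ell$ stopped in $Z$, then a maximal run of stops in $Z$ would lie between two distinct stops outside $Z$, each at distance at most three from its neighbor in the run. By the choice of the branch, these stops are $u$ and $v$. This is impossible, because $u$ and $v$ are consecutive stops of $\ell$. Thus strictly fewer lines stop in $Z$ than in the copy of $T_h$. After $N$ such steps we reach a copy of $T_1$ in which no line stops, a contradiction.
\end{proof}

\section{Approximate line planning for arbitrary networks}\label{sec:main}

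\begin{theorem}\label{thm:main}
There are absolute constants $\alpha,\beta$ and a deterministic polynomial-time algorithm that computes, for every instance, a $\beta$-feasible concept of $3$-skip lines of cost at most $\alpha\cdot\OPTs\le\alpha\cdot\OPT$. Each line traverses each edge at most twice. One can take $(\alpha,\beta)=(30576,1176)$ in general and $(\alpha,\beta)=(36,20)$ if $\dfix=0$.
\end{theorem}

\subparagraph{Intuition.}
We restrict frequencies to powers of two and solve a linear program that keeps only the connectivity of the lines. We round its solution to trees and give each tree a matching of edges to serve. A tree with a matching is then operated by two $3$-skip lines.

For a single frequency, Theorems~\ref{thm:jain} and~\ref{thm:bfj} provide the trees. The difficulty is that the fractional lines at a station may be spread thinly over many frequencies. Rounding each frequency separately loses these lines. Rounding, for each $k$, all lines of frequency at least $2^k$ pays for the same fixed cost once per value of $k$. We instead decide for all frequencies together where to open trees. We then show that connecting the stations to these trees is cheap, because halving the frequency at least halves all connection costs.

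\subsection{A linear program}
We may assume $F=\max_e\fmin_e\ge1$. We may also assume $\dfix+\cfix>0$, since otherwise one-edge lines with frequencies $\fmin_e$ are optimal. Let $t$ be the largest integer in $\{0,\dots,\lceil\log_2F\rceil\}$ such that $t=0$ or $2^t\cfix\le\dfix$, and put
\[\Lambda=\dfix+2^t\cfix>0 .\]
The numbers $k=0,\dots,t$ are called \emph{classes}. A line of frequency $2^k$ has fixed costs at most $\Lambda$.

Let $G_k=(V,E_k)$ with $E_k=\{e:2^k\le2\fmax_e\}$. Then $G_k\supseteq G_{k+1}$, and
\begin{equation}\label{eq:geo}
\sum_{k:\,e\in E_k}2^k\le4\fmax_e\qquad(e\in E).
\end{equation}
Let $G_k^+$ be $G_k$ together with a new root $r$ adjacent to all stations. For edge weights $x^k$ on $G_k^+$ and for a tree $T\subseteq G_k$ \emph{of class $k$}, define
\[\val_k(x^k)=\frac\Lambda2\,x^k(\delta(r))+2^k\sum_{e\in E_k}c_ex^k_e,\qquad \price(T)=\Lambda+2^kc(T).\]
For $x=(x^0,\dots,x^t)$ put $\val(x)=\sum_k\val_k(x^k)$.

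In the following program, $x^k_e\ge0$ counts traversals and $w^k_e\ge0$ counts service by lines of frequency $2^k$. Both are zero for $e\in E\setminus E_k$. We minimize $\val(x)$ subject to
\begin{align}
\lambda_{x^k}(v)&\ge\sum_{e\in E:\,v\in e}w^k_e &&(v\in V,\ 0\le k\le t),\label{lp:cut}\\
w^k_e&\le x^k_e &&(e\in E,\ 0\le k\le t),\label{lp:serve}\\
\sum_k\min\{2^k,\fmin_e\}\,w^k_e&\ge\fmin_e &&(e\in E),\label{lp:min}\\
\sum_k2^kx^k_e&\le2\fmax_e &&(e\in E).\label{lp:max}
\end{align}
Constraint~\eqref{lp:cut} can be expressed by one flow per pair $(v,k)$. This is therefore a linear program of polynomial size.

\begin{lemma}\label{lem:lp}
The optimal value of the linear program is at most $6\,\OPTs$.
\end{lemma}
\begin{proof}
Take a $1$-feasible concept and lower all frequencies above $F$ to $F$. It stays feasible. Consider a line of frequency $f$. If $f\le2^t$, replace it by one copy of class $k=\lceil\log_2f\rceil$. Otherwise replace it by $\lceil f/2^t\rceil$ copies of class $k=t$. The copies have total frequency between $f$ and $2f$, so they lie in $G_k$. Join both ends of each copy to $r$, and let $x$ and $w$ count traversals and service.

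A copy that stops at $v$ crosses every cut between $r$ and $v$ at least twice and serves at most two edges at $v$. This gives~\eqref{lp:cut}. Constraints~\eqref{lp:serve} and~\eqref{lp:max} are immediate. The copies of a line serving $e$ contribute at least $\min\{f,\fmin_e\}$ to~\eqref{lp:min}, so this constraint holds too.

Edge costs at most double, and each copy pays $\Lambda$ for its two root edges. If $f\le2^t$, then $\Lambda\le2(\dfix+f\cfix)$ by the definition of $t$. If $f>2^t$, then $t<\lceil\log_2F\rceil$, so $\dfix<2^{t+1}\cfix$ and $\Lambda<3\cdot2^t\cfix$. In this case the copies pay at most $6f\cfix$ for their root edges.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $x^k\ge0$ be a rational vector on $G_k^+$.
\begin{enumerate}
\item[(a)] There are trees of class $k$ with positive rational weights such that the trees containing a station $v$ have total weight at least $\lambda_{x^k}(v)$, and the weighted total price is at most $2\val_k(x^k)$.
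\item[(b)] One can compute in polynomial time trees of class $k$ with integer multiplicities such that each station $v$ lies in at least $\lfloor\lambda_{x^k}(v)\rfloor$ trees, each edge $e$ lies in at most $2\lceil x^k_e\rceil$ trees, and the total price is at most $4\val_k(x^k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integer vector $y$, take the arborescences of Theorem~\ref{thm:bfj} and delete $r$. This leaves at most $y(\delta(r))$ trees. They contain each station $v$ at least $\lambda_y(v)$ times and each edge $e$ at most $2y_e$ times, so their price is at most $2\val_k(y)$. For (a), let $y$ be an integral multiple of $x^k$ and scale back. For (b), take $y$ from Theorem~\ref{thm:jain}.
\end{proof}

The \emph{load} of a family of trees on an edge $e$ is the sum of $2^k$ over its trees containing $e$, where $k$ is the class of the tree. Suppose that $x$ satisfies~\eqref{lp:max} and that we apply (b) to $\mu x^k$ for every $k$. By~\eqref{eq:geo}, the resulting family has
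\begin{equation}\label{eq:pack}
\text{price at most }4\mu\val(x)\qquad\text{and}\qquad\text{load at most }(4\mu+8)\fmax_e\text{ on each edge }e.
\end{equation}

\subsection{From trees to lines}
A \emph{sketch} of class $k$ is a pair $(T,M)$, where $T$ is a tree of class $k$ and $M$ is a matching of $G_k$ in which every edge has at least one end in $T$. Its price is $\price(T)+2^kc(M)$. It puts load $2^k$ on each edge of $T\cup M$ and \emph{offers} frequency $2^k$ on each edge of $M$.

The following construction modifies Sekanina's ordering~\cite{Sek60} so that prescribed edges join consecutive vertices.

\begin{lemma}\label{lem:lines}
From a sketch $(T,M)$ of class $k$ one can compute at most two $3$-skip lines in $T\cup M$ that together serve $M$, each traversing every edge at most twice. Operated at frequency $2^k$, they cost at most four times the price of the sketch, and their traffic is at most four times its load.
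\end{lemma}
\begin{proof}
Assume $M\neq\emptyset$. The graph $T\cup M$ is connected, so it has a spanning tree $T'$ containing $M$. Root $T'$, and split $M$ into $M_0$ and $M_1$ according to the parity of the depth of the upper end. We construct one line for each $M_i$. Distances below count edges of $T'$.

Mark the upper ends of the edges of $M_i$. The children of a marked vertex are unmarked. For a vertex $v$ with children $u_1,\dots,u_d$, define an ordering $\sigma(v)$ of its subtree by
\[\sigma(v)=\begin{cases}
v,\ \sigma(u_1),\dots,\sigma(u_d)&\text{if $v$ is marked, where $\{v,u_1\}\in M_i$,}\\
v,\ \overline{\sigma(u_1)},\dots,\overline{\sigma(u_d)}&\text{otherwise,}
\end{cases}\]
where a bar denotes reversal. If $v$ is unmarked, then $\sigma(v)$ ends at $v$ or at a child of $v$. Consequently, if $v$ is marked, then $\sigma(v)$ ends within distance two of $v$.

For marked $v$, each block $\sigma(u_j)$ starts at distance one from $v$ and follows a vertex within distance two of $v$. For unmarked $v$, each block $\overline{\sigma(u_j)}$ starts within distance three of $v$ and follows a vertex within distance one of $v$. So consecutive vertices are always at distance at most four.

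Use the ordering of $T'$ as the sequence of stops, and join consecutive stops by their path in $T'$. This is a $3$-skip line serving $M_i$. Every subtree occupies an interval of the ordering, so each edge is traversed at most twice. The two lines together cost at most $2\Lambda+4\cdot2^kc(T')$.
\end{proof}

\subsection{Rounding all classes together}
For numbers $z^0_v,\dots,z^t_v$, write $z_v[a,b]=\sum_{k=a}^bz^k_v$. A \emph{request} is a triple $(v,a,b)$ with $v\in V$ and $0\le a\le b\le t$ such that
\[z_v[a,b]\ge1\qquad\text{and}\qquad z_v[b,t]\ge1 .\]

\begin{lemma}\label{lem:interval}
Let $x=(x^0,\dots,x^t)$ and $z$ be nonnegative and rational with $z^k_v\le\lambda_{x^k}(v)$ for all $v$ and $k$. One can compute in polynomial time a family of trees of total price at most $34\val(x)$ such that trees of the same class are disjoint and, for every request $(v,a,b)$, the station $v$ lies in a tree whose class is in $[a,b]$.
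\end{lemma}
\begin{proof}
Measure connection costs in units of $\Lambda$ by setting $d_k(u,v)=2^k\dist_{G_k}(u,v)/\Lambda$, where distances refer to $c$ and may be infinite. Let $B_k=\{v:z_v[k,t]\ge1\}$. Then
\begin{equation}\label{eq:halve}
d_k\le\tfrac12d_{k+1}\qquad\text{and}\qquad B_k\supseteq B_{k+1}.
\end{equation}
For $B\subseteq V$, let $\Gamma_k(B)$ be the graph on $B$ whose edges are the pairs at $d_k$-distance at most $2$. Let $A_k(B)$ be its minimum spanning forest with respect to $d_k$, with ties broken by one fixed order on pairs of stations.

\emph{Construction.} Start with empty sets $R_0,\dots,R_t$ and process the requests by nonincreasing $a$. If there are $k\in[a,b]$ and $u\in R_k$ with $d_k(u,v)\le2$, do nothing. Otherwise \emph{select} the request $(v,a,b)$ and add $v$ to $R_a$. Note that $R_k\subseteq B_k$.

For each $k$, keep the components of $A_k(B_k)$ that meet $R_k$. Replace their edges by shortest paths in $G_k$ and take a spanning forest of the union. Its at most $|R_k|$ components are our trees of class $k$.

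For every request $(v,a,b)$ there are now $k\in[a,b]$ and $u\in R_k$ with $d_k(u,v)\le2$. Since $v\in B_b\subseteq B_k$, the stations $u$ and $v$ lie in the same component of $A_k(B_k)$. Hence $v$ lies in a tree of class $k$. The total price is at most
\begin{equation}\label{eq:total}
\Lambda\sum_k\bigl(|R_k|+d_k(A_k(B_k))\bigr).
\end{equation}

For the analysis, apply Lemma~\ref{lem:pack}(a) to every class. This gives trees $T_i$ with classes $k_i$ and weights $\gamma_i$. With $\rho_i=2^{k_i}c(T_i)/\Lambda$, we have
\[Z:=\sum_i\gamma_i(1+\rho_i)\le2\val(x)/\Lambda .\]
We show $\sum_k|R_k|\le Z$ and $\sum_kd_k(A_k(B_k))\le16Z$. By~\eqref{eq:total}, this proves the lemma.

\emph{Few trees are opened.} Suppose that $(v',a',b')$ is selected before $(v,a,b)$ and that both intervals contain $k$. Then $a\le a'\le k\le b$ and $v'\in R_{a'}$. As the later request was selected, $d_k(v,v')\ge d_{a'}(v,v')>2$.

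Say that $T_i$ \emph{meets} a request $(v,a,b)$ if $v\in V(T_i)$ and $k_i\in[a,b]$. If $T_i$ meets $h\ge2$ selected requests, then a closed walk around $T_i$ visits $h$ stations at pairwise $d_{k_i}$-distance more than $2$. Thus $2\rho_i>2h$. In all cases, $T_i$ meets at most $1+\rho_i$ selected requests. Each request is met by trees of total weight at least $z_v[a,b]\ge1$. So at most $Z$ requests are selected.

\emph{Passing to a random sample.} Sample each $T_i$ independently with probability $\min\{1,2\gamma_i\}$, and let $I$ be the set of sampled indices. Let $B'_k$ consist of the stations of $B_k$ that lie in a sampled tree of class at least $k$. A station of $B_k$ is missing from $B'_k$ with probability at most $e^{-2}<1/4$.

An edge belongs to a minimum spanning forest if and only if its ends are not connected by edges that precede it in the sorted order. Hence an edge of $A_k(B_k)$ with both ends in $B'_k$ also belongs to $A_k(B'_k)$. Both ends are in $B'_k$ with probability at least $1/2$, so
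\begin{equation}\label{eq:sample}
d_k(A_k(B_k))\le2\,\mathbb E\bigl[d_k(A_k(B'_k))\bigr].
\end{equation}

\emph{Connections between sampled trees.} Fix $I$. Call $i\in I$ \emph{active} at $k$ if $k_i\ge k$ and $Y_{i,k}=V(T_i)\cap B_k$ is nonempty. For active $i,j$, let $\omega_k(i,j)$ be the least $d_k$-distance between $Y_{i,k}$ and $Y_{j,k}$. By~\eqref{eq:halve}, indices active at $k+1$ are active at $k$, and for them $\omega_k\le\omega_{k+1}/2$.

Let $Q_k$ be a minimum spanning forest of the graph on the active indices whose edges are the pairs with $\omega_k\le2$. Let $W_k$ be its weight and $N_k$ its number of components. By the greedy algorithm, $\Phi_k=W_k+2N_k$ is the minimum, over all forests on the active indices, of the weight plus twice the number of components.

Let $\nu_k$ indices be active at $k$ but not at $k+1$. Adding them to $Q_{k+1}$ as isolated vertices gives one such forest. With $\Phi_{t+1}=W_{t+1}=0$, we obtain
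\[\Phi_k\le\Phi_{k+1}-\tfrac12W_{k+1}+2\nu_k\qquad(0\le k\le t).\]
Summing these inequalities and using $W_0\le\Phi_0$ and $\sum_k\nu_k\le|I|$ yields
\begin{equation}\label{eq:between}
\sum_kW_k\le4|I| .
\end{equation}

\emph{Connections within sampled trees.} Let $i$ be active at $k$. Since $T_i\subseteq G_k$, shortcutting a closed walk around $T_i$ gives a path on $Y_{i,k}$ of $d_k$-length at most $2^{k-k_i+1}\rho_i$. Let $J$ be the graph on $B'_k$ formed by these paths and by one closest pair of stations for each edge of $Q_k$. If the two stations of such a pair coincide, no edge is needed.

Stations adjacent in $\Gamma_k(B'_k)$ lie in sets $Y_{i,k}$ and $Y_{j,k}$ with $i$ and $j$ in the same component of $Q_k$. They are therefore connected in $J$, and $J$ has at most as many components as $\Gamma_k(B'_k)$. Delete from $J$ the edges longer than $2$, say $h$ of them. What remains is a spanning subgraph of $\Gamma_k(B'_k)$ with at most $h$ more components than $\Gamma_k(B'_k)$. Adding at most $h$ edges of $\Gamma_k(B'_k)$ makes the components equal, and each added edge is shorter than each deleted one. Thus
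\[d_k(A_k(B'_k))\le d_k(J)\le W_k+\sum_{i\in I:\,k_i\ge k}2^{k-k_i+1}\rho_i .\]
By~\eqref{eq:between}, the sum over all $k$ is at most $4\sum_{i\in I}(1+\rho_i)$, which has expectation at most $8Z$. Now~\eqref{eq:sample} gives $\sum_kd_k(A_k(B_k))\le16Z$.
\end{proof}

\subsection{Assigning edges to trees}
Let $(x,w)$ be an optimal solution of the linear program. An edge $e$ with $\fmin_e\ge1$ is \emph{single} if
\[\sum_{k:\,2^k\ge\fmin_e}w^k_e\ge\tfrac12,\]
and \emph{shared} otherwise. A shared edge will collect its frequency from several sketches, and a single edge will get it from one.

\begin{lemma}\label{lem:shared}
One can compute in polynomial time sketches with integer multiplicities that offer total frequency at least $\fmin_e$ on every shared edge $e$. Their price is at most $54\val(x)$, and their load on any edge $e$ is at most $68\fmax_e$.
\end{lemma}
\begin{proof}
Put $m^k_e=\lfloor6w^k_e\rfloor$ if $e$ is shared and $2^k<\fmin_e$, and $m^k_e=0$ otherwise. For a shared edge, \eqref{lp:min} gives $\sum_{k:\,2^k<\fmin_e}2^kw^k_e>\fmin_e/2$. Hence
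\[\sum_k2^km^k_e\ \ge\ 3\fmin_e-\sum_{k:\,2^k<\fmin_e}2^k\ \ge\ \fmin_e .\]
It thus suffices to put $e$ into the matchings of $m^k_e$ sketches of class $k$.

Fix $k$ and let $\Delta_v=\sum_{e\ni v}m^k_e$. By~\eqref{lp:cut}, applying Lemma~\ref{lem:pack}(b) to $12x^k$ gives trees that contain each station $v$ at least $2\Delta_v$ times. Give each copy of a tree an empty matching, and process the edges one by one. Consider $e=\{u,v\}$ with $\Delta_u\le\Delta_v$. At most $\Delta_u+\Delta_v-2m^k_e$ copies already have a matching edge at $u$ or $v$. So at least $m^k_e$ of the copies containing $v$ have none, and we add $e$ to the matchings of $m^k_e$ of them.

Identical sketches are stored as one group with a multiplicity. For each edge we take whole groups and split at most one, so the number of groups stays polynomial.

By~\eqref{eq:pack}, the trees have price at most $48\val(x)$ and load at most $56\fmax_e$. Since $m^k_e\le6x^k_e$, the matchings add at most $6\val(x)$ and $12\fmax_e$, respectively.
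\end{proof}

\begin{lemma}\label{lem:single}
One can compute in polynomial time sketches that offer frequency at least $\fmin_e$ on every single edge $e$. Their price is at most $1220\val(x)$, and their load on any edge $e$ is at most $226\fmax_e$.
\end{lemma}
\begin{proof}
Sums over edges in this proof range over single edges. Let $a_e=\lceil\log_2\fmin_e\rceil$. Choose numbers $0\le p^k_e\le4w^k_e$ that vanish for $k<a_e$ and satisfy $\sum_kp^k_e=2$. Let $b_e$ be the least class with $\sum_{k\le b_e}p^k_e\ge1$. Then $\sum_{k\ge b_e}p^k_e\ge1$, so we can choose $0\le q^k_e\le p^k_e$ that vanish for $k<b_e$ and satisfy $\sum_kq^k_e=1$.

Put $z^k_v=\sum_{e\ni v}p^k_e$. Then $z^k_v\le\lambda_{4x^k}(v)$ by~\eqref{lp:cut}, and $(v,a_e,b_e)$ is a request for each end $v$ of $e$.

\emph{The trees.} Apply Lemma~\ref{lem:pack}(b) to each $4x^k$, and keep for every station $v$ some $\lfloor z^k_v\rfloor$ copies containing it. Since $z^k_v\le2n$, only polynomially many copies are kept. Add the trees of Lemma~\ref{lem:interval} for $4x$ and $z$, and call the whole family $\cT$. By~\eqref{eq:geo} and~\eqref{eq:pack}, its price is at most $(16+136)\val(x)=152\val(x)$, and its load is at most $(24+4)\fmax_e=28\fmax_e$. Write $k(T)$ for the class of $T\in\cT$.

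\emph{A fractional assignment.} Whenever $q^k_e>0$, let $\kappa(e,k)$ be the largest class $j\le k$ in which some tree of $\cT$ contains an end of $e$. The request $(v,a_e,b_e)$ shows that this class exists and is at least $a_e$. Distribute $q^k_e$ equally among the trees of class $\kappa(e,k)$ that contain an end of $e$.

Let $\xi_{e,T}$ be the total amount that $e$ gives to $T$. Then $\sum_T\xi_{e,T}=1$. If $\xi_{e,T}>0$, then $e\in E_{k(T)}$ and $2^{k(T)}\ge\fmin_e$. Since amounts move only to equal or lower classes,
\begin{equation}\label{eq:assign}
\sum_{e,T}2^{k(T)}c_e\,\xi_{e,T}\le4\val(x).
\end{equation}
We claim that
\begin{equation}\label{eq:degree}
\sum_{e\ni u}\xi_{e,T}\le4\qquad\text{for all }u\in V\text{ and }T\in\cT,
\end{equation}
whether or not $u$ lies in $T$. Let $j=k(T)$. An amount that an edge at $u$ sends to class $j$ is divided among at least $\max\{1,\lfloor z^j_u\rfloor\}$ trees. The amounts $q^j_e$ therefore contribute at most $z^j_u/\max\{1,\lfloor z^j_u\rfloor\}\le2$.

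Now consider the amounts $q^k_e$ with $u\in e$ and $k>j=\kappa(e,k)$. If there are any, let $b$ be the largest $k$ among them. They sum to at most $z_u[j+1,b]$. By the definition of $\kappa$, no tree with class in $[j+1,b]$ contains $u$. If $z_u[j+1,b]\ge2$, take the least $m$ with $z_u[j+1,m]\ge1$. Then $z_u[m,b]\ge1$, so $(u,j+1,m)$ is a request, contradicting Lemma~\ref{lem:interval}. These amounts thus contribute less than $2$, which proves~\eqref{eq:degree}.

\emph{Rounding the assignment.} We argue as in~\cite{KLR87}. Use one nonnegative variable for each pair with $\xi_{e,T}>0$, and minimize the left side of~\eqref{eq:assign} subject to $\sum_T\xi_{e,T}=1$ and~\eqref{eq:degree}. Compute an optimal vertex and permanently fix its integral variables.

If $\varphi>0$ variables are fractional, then at least $\varphi$ tight constraints contain a fractional variable. At most $\varphi/2$ of these are equations, because an equation containing one fractional variable contains two. Each variable occurs in two inequalities~\eqref{eq:degree}, so at most $2\varphi/5$ inequalities contain five or more fractional variables. Hence some remaining inequality contains between one and four fractional variables. Delete it and repeat.

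The objective never increases. When an inequality is deleted, at most three of its variables are fixed to one, so its final left side is at most seven. We end with an assignment of each single edge to one tree such that the edges assigned to any tree form a graph of maximum degree at most seven. By Vizing's theorem, which is constructive~\cite{MG92}, they split into eight matchings. Each matching forms a sketch with a copy of the tree.

The total price is at most $(8\cdot152+4)\val(x)$. Each single edge $e$ lies in one matching, whose class $k$ satisfies $2^k\le2\fmax_e$. The load is therefore at most $(8\cdot28+2)\fmax_e$.
\end{proof}

\begin{algorithm}[h]
\caption{Computing a concept of $3$-skip lines}\label{alg:main}
\begin{algorithmic}[1]
\State Solve the linear program \eqref{lp:cut}--\eqref{lp:max}.
\State Compute sketches for the shared edges (Lemma~\ref{lem:shared}).
\State Compute sketches for the single edges (Lemma~\ref{lem:single}).
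\For{each sketch, of class $k$ and multiplicity $\gamma$}
\State Output the lines of Lemma~\ref{lem:lines} with frequency $\gamma\,2^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $\mathcal O(1+\log F)$ classes and at most $n(t+1)^2$ requests, and the sampling in Lemma~\ref{lem:interval} occurs only in the analysis. So Algorithm~\ref{alg:main} runs in deterministic polynomial time. By Lemmas~\ref{lem:lines}, \ref{lem:shared} and~\ref{lem:single}, its output satisfies all lower bounds. The traffic on an edge $e$ is at most $4(68+226)\fmax_e=1176\fmax_e$. By Lemma~\ref{lem:lp}, the cost is at most $4(54+1220)\val(x)\le30576\,\OPTs$.

If $\dfix=0$, then $t=0$ and $\Lambda=\cfix$. The proof of Lemma~\ref{lem:lp} then replaces a line of frequency $f$ by $f$ copies and loses nothing. We may therefore replace~\eqref{lp:max} by $x^0_e\le\fmax_e$ and still have $\val(x)\le\OPTs$. Also $w^0_e\ge\fmin_e$ for all $e$. Run the assignment of Lemma~\ref{lem:shared} for all edges, with $m^0_e=\fmin_e$ and with $2x^0$ in place of $12x^0$. The sketches have price at most $(8+1)\val(x)$ and load at most $2\lceil2x^0_e\rceil+\fmin_e\le5\fmax_e$. Lemma~\ref{lem:lines} now gives $(\alpha,\beta)=(36,20)$.
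\end{proof}

\section{Approximate line planning with ordinary lines}\label{sec:ordinary}
On some networks, skipped stops can be avoided. A network is \emph{metric} if $G$ is complete and $c$ satisfies the triangle inequality. More generally, an instance has \emph{short express edges} if $G$ has a spanning subgraph $H$ such that
\begin{itemize}
\item $H$ contains every edge $e$ with $\fmin_e>0$,
\item the ends of each edge $e$ of $G$ are joined in $H$ by a path of cost at most $c_e$, and
\item the ends of each path $P$ in $H$ with one to four edges are joined in $G$ by an edge of cost at most $c(P)$.
\end{itemize}
A metric network has this property with $H=G$. A \emph{uniform grid} is a full rectangular grid graph in which all edges have the same cost.

\begin{theorem}\label{thm:ordinary}
Let $\fmax\equiv\infty$, and let $\dfix$, $\cfix$ and $\fmin$ be part of the input. Then \LPAL{} has a polynomial-time constant-factor approximation
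\begin{enumerate}
\item[(a)] on instances with short express edges, including all metric networks, with the factor $\alpha$ of Theorem~\ref{thm:main};
\item[(b)] on uniform grids.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take an ordinary line in $G$, keep its edges in $H$, and replace the others by cheapest paths in $H$. This gives a skip-stop line in $H$ that is no more expensive and still serves the kept edges. So $\OPTs$ on $H$ is at most $\OPT$ on $G$. Apply Theorem~\ref{thm:main} to $H$ and replace every line by the sequence of its stops. This sequence is a simple path in $G$, costs no more, and contains every edge that was served.

(b) Apply Theorem~\ref{thm:main}. The edges traversed by one line form a connected subgraph $X$, say with $h\ge1$ edges. It suffices to cover $E(X)$ by $\mathcal O(1)$ simple paths with $\mathcal O(h)$ edges each, and to run them at the frequency of the line. If the grid has at most two rows, restrict it to the columns met by $X$ and use the rows and a zigzag through all vertical edges. The case of at most two columns is symmetric.

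Otherwise we trace the boundary of a tree of cells, as in spanning-tree coverage~\cite{GR01}. Index the unit cells by their lower left corners. After one of the eight maps generated by reflections and transposition, any given edge is the bottom side of a cell $(i+1,j)$ such that $(i,j)$ is also a cell. Group the edges of $X$ by this map and by the residues of $(i,j)$ modulo three. There are at most $72$ groups, and we cover each by one cycle.

Fix a nonempty group and call the cells with its residues \emph{hubs}. The hubs form a coarser rectangular grid. Send each vertex of $X$ to the hub whose index is nearest in both coordinates. The image is connected in the coarser grid and has at most $h+1$ hubs. Take a spanning tree of the image.

Start with one hub of this tree. For one tree edge after another, add the two cells leading to a new hub and then that hub. Finally, for each edge of the group, add its cell $(i+1,j)$ if it is still absent. The hub $(i,j)$ is present, since it is the image of the left end of that edge. Each added cell shares one side with the previous region and has two new corners. The boundary therefore remains a simple cycle.

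At most $4h+1$ cells are used, so the cycle has at most $8h+4$ edges. It contains every edge of the group, because the cell $(i+1,j)$ is used and $(i+1,j-1)$ is not. Cut the cycle into two paths.
\end{proof}

\subparagraph{No approximation scheme on metric networks.}
Unless $P=NP$, the constant in (a) cannot be made arbitrarily close to one. The traveling salesman problem with distances one and two is APX-hard~\cite{PY93}. Replace each city by two stations at distance zero, with $\fmin=1$ on the edge between them and $\fmin=0$ elsewhere. Put $\cfix=2$ and $\dfix=0$. The lines of any feasible concept can be concatenated and shortcut to a tour of no greater cost. Conversely, a tour of length $C$ gives a single line of cost at most $C+1$. The two optima thus differ by at most one, while both are at least the number of cities.

\subparagraph{Comparison with a given pool.}
Given a Set Cover instance, represent its elements by disjoint edges of a complete graph. Put $\fmin=1$ on these edges and $\fmin=0$ elsewhere, and let $c\equiv0$, $\cfix=1$, $\dfix=0$ and $\fmax\equiv\infty$. For each set, put into the pool a simple path whose required edges are exactly the elements of that set. Choosing lines from this pool is the Set Cover instance, which has no $o(\log n)$-approximation unless $P=NP$~\cite{DS14}. The network is metric, so by Theorem~\ref{thm:ordinary} this logarithmic barrier is caused by the pool.

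\section{Conclusion and outlook}\label{sec:outlook}
Line planning on all lines can be approximated within a constant factor on every network if lines may follow walks, skip three consecutive stations, and use a constant multiple of the capacities. This includes fixed costs per line and frequencies encoded in binary. Without upper bounds, ordinary lines achieve a constant factor on metric networks, on networks with short express edges and on uniform grids. We have not optimized the constants, and they are too large to be useful as practical guarantees.

\noindent We leave the following questions open:
\begin{itemize}
\item Is a constant cost factor possible with $\beta=2$? By Theorem~\ref{thm:hard}, this would be best possible unless $P=NP$.
\item Do $1$-skip or $2$-skip lines suffice if the cost is compared with $\OPT$? Theorem~\ref{thm:two} excludes this only for $\OPTs$.
\item Can each line be required to pass through each station only a constant number of times? Our lines stop there at most once, but may pass a station of high degree repeatedly.
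\end{itemize}
Heinrich, Schiewe and Seebach~\cite{HSS22} also propose letting passenger flows determine the lower bounds. Our algorithm applies once the passenger routes are fixed. Choosing routes and lines together requires a further idea, because constraint~\eqref{lp:min} is not linear in $\fmin$.

\end{document}
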